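# The error of learning without a teacher under a known law of dependent categories

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary

We study the model of "learning without a teacher" treated in [1]. The categories are dependent, and the observer sees only patterns, whose density in each category is known. The target is the vector $q_t$ of conditional probabilities of the $t$-th category given the earlier categories. This vector determines the Bayes decision rule.

Theorem 5.1 of [1] gives almost sure learning when $q_t$ approaches a constant fast enough, and Theorem 5.2 gives rates when $q_t$ moves slowly. We ask how far such results can be extended by any procedure, even one that is told the law of the categories. With a teacher, such a procedure would know $q_t$ exactly.

Let $Q$ be the law of the path $q=(q_t)$. For estimates $g_t$, put
$$L_n(g)=\sum_{t\le n}|g_t-q_t|^2,\qquad H_n=-\log\int \exp\Big(-\sum_{t\le n}|q_t-u_t|^2\Big)\,Q(du).$$
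The random variable $H_n$ measures how unlikely an independent run of the source is to reproduce the realized path approximately.

Suppose that the densities are linearly independent and that their ratios have a bounded moment of order greater than two, both uniformly in time. Fixed normal densities with distinct means and a common covariance qualify. Our main result is that, **for every law of the categories, every procedure and every $n$,**
$$E\exp\{cH_n-L_n(g)\}\le 1, \tag{1.1}$$
where $c>0$ depends only on the densities. One procedure satisfies the same inequality with $H_n$ and $L_n$ interchanged. Under these conditions on the densities we obtain three consequences.

1. The errors can be made almost surely square summable exactly when $q$ almost surely lies within finite $\ell^2$ distance of one of countably many fixed sequences. The hypothesis of Theorem 5.1 of [1] falls under the case of one constant sequence.
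2. For stationary ergodic categories and fixed densities, $q_t$ can be learned in mean square exactly when the categories are conditionally independent given their remote past. Otherwise every procedure has an almost surely linear cumulative error. Thus, among strongly mixing sources, only the independent ones can be learned.
3. The best rate in Theorem 5.2 of [1] cannot be improved even for a single known law.

For fixed densities, we also show that linear independence and finite second moments of the ratios are necessary and sufficient for the least mean error to be comparable to $EH_n$ uniformly over laws.

The closest earlier result known to us is that of Haussler and Opper [10]. They bound the cumulative Bayes risk on both sides by expressions of the form $EH_n$, when a parameter is drawn first and the observations are independent given it. Their lower bound does not apply here, because the path $q$ is produced by the categories and may even determine them. Indeed, without noise the error is zero however large $H_n$ is.

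The recent lower bounds for label shift and tracking [3], [11] concern the worst case under a bound on the variation of the path. Upper bounds for parameters depending on the past appear in [4], and optimal prediction from a noisy stationary past is studied in [16]. In contrast, (1.1) gives a matching lower bound for each individual law, with exponentially high probability and with no assumption of smoothness or mixing.

Inequality (1.1) is related to the impossibility of extracting long common strings from noisy copies of independent letters [5], [8]. Its proof uses conditioning on subsets of coordinates, an idea found in Austin [2]. It also uses reverse hypercontractivity [13], which was applied to strong converses in [12]. The upper bound is a standard mixture argument [10], [17].

Section 2 contains three lemmas, and Section 3 states the problem. The two bounds are proved in Section 4 and applied in Section 5. Section 6 examines the conditions on the densities.

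## § 2. Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the numbers $s,\lambda,B,\gamma$ of Section 3. Adapting a notation of [9], we write
$$X\preceq Y\quad\text{if}\quad E\exp\{(X-Y)/C\}\le1\ \text{ for some such } C.$$
By Jensen's inequality, $C$ may be increased, and $EX\le EY$ when the variables are integrable. By Hölder's inequality, a bounded number of these relations may be added or chained. If $X\preceq CY$ and $Y\ge0$, then $Ee^{cX-Y}\le1$.

**LEMMA 1.** *If $0\le \ell_t\le2$ is adapted to a filtration $(\mathcal F_t)$, then $\sum_{t\le n} E[\ell_t\mid\mathcal F_{t-1}]\preceq2\sum_{t\le n}\ell_t$.*

PROOF. Since $e^{-z/2}\le1-z/4$ on $[0,2]$, we have
$$E[e^{-\ell_t/2}\mid\mathcal F_{t-1}]\le\exp(-E[\ell_t\mid\mathcal F_{t-1}]/4).$$
Now condition successively. ∎

For a probability measure $\Pi$ on a Euclidean space, put $H_\Pi(v)=-\log\int e^{-\|v-u\|^2}\Pi(du)$.

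**LEMMA 2.**

(a) *$H_\Pi(v)\le2\|v-v'\|^2+2H_\Pi(v')$.*

(b) *If $V$ has law $Q$, then $H_Q(V)\preceq4H_\Pi(V)$ for every $\Pi$.*

(c) *Let $Y,Y'$ have joint density $p$ and marginal densities $p_1,p_2$. Let $V$ be a function of $Y$, let $V'$ be a function of $Y'$, and let $\Pi$ be the law of $V'$. Then*
$$H_\Pi(V)\preceq\|V-V'\|^2+\log\frac{p(Y,Y')}{p_1(Y)p_2(Y')}.$$

PROOF. Part (a) follows from $\|v-u\|^2\le2\|v-v'\|^2+2\|v'-u\|^2$ and Jensen's inequality.

For (b), given $V$, draw $U$ from $\exp\{H_\Pi(V)-\|V-u\|^2\}\Pi(du)$. Fubini's theorem gives
$$Ee^{\|V-U\|^2-H_\Pi(V)}=1,\qquad Ee^{H_Q(U)-H_\Pi(V)}=1.$$
By (a), $H_Q(V)\le2\|V-U\|^2+2H_Q(U)$, and (b) follows.

For (c), the mean of the exponential of the difference of the two sides is at most the mean of $e^{H_\Pi(V)-\|V-V'\|^2}$ under the density $p_1p_2$. That mean is one. ∎

**LEMMA 3.** *Let $X_n,Y_n\ge0$ be nondecreasing in $n$, with $Ee^{cX_n-Y_n}\le1$ for all $n$. Then almost surely $cX_n\le Y_n+2\log n$ for all large $n$. For any fixed nondecreasing $a_n>0$, almost surely $Y_n=O(a_n)$ implies $X_n=O(a_n)$.*

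PROOF. The first assertion follows from Markov's inequality and the Borel–Cantelli lemma.

If $a_n$ is bounded, the second follows from Fatou's lemma, which gives $\liminf(cX_n-Y_n)<\infty$ almost surely. Otherwise let $n_j$ be the last $n$ with $a_n\le2^j$. Almost surely $cX_{n_j}\le Y_{n_j}+2^j$ for large $j$. If $2^{j-1}<a_n\le2^j$, then $X_n\le X_{n_j}$, which gives the result. ∎

## § 3. The formulation of the problem

The categories $\theta_1,\theta_2,\dots$ take values in $\{1,\dots,s\}$, where $s\ge2$, and have an arbitrary joint law. Put
$$q_t(i)=P(\theta_t=i\mid\theta_1,\dots,\theta_{t-1}).$$
Then $q_t$ belongs to the probability simplex $\Delta$. We write $|\cdot|$ for the Euclidean norm and $\|u\|^2=\sum_{t\le n}|u_t|^2$, so that $H_n=H_Q(q)$.

Given the categories, the patterns $x_t$ are independent, with densities $f^{(t)}_{\theta_t}$ relative to a $\sigma$-finite measure on a standard Borel space. We usually omit the superscript $t$, and we put $f_v=\sum_iv_if_i$. The density of $x_t$ given all earlier categories and patterns is then $f_{q_t}$, as in (3.2) and (5.1) of [1].

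A *procedure* is a sequence of measurable functions $g_t(x_1,\dots,x_t)$, which may depend on the densities and on the law of the categories. We take $g_t\in\Delta$, since projection onto $\Delta$ cannot increase the error. A procedure is a *predictor* if $g_t$ does not use $x_t$.

The following conditions are required at every instant, with the same constants $\lambda>0$, $B\ge1$ and $\gamma\ge0$.

**(F1)** $\int|f_v|\ge\lambda|v|$ whenever $\sum_iv_i=0$.

**(F2)** The $f_i$ are positive on the same set. On that set, $m=\min_if_i$ and $M=\max_if_i/m$ satisfy $\int M^{2+\gamma}m\le B$.

For fixed densities, (F1) means linear independence, and (F2) means $\int(f_i/f_j)^{2+\gamma}f_j<\infty$ for all $i,j$, together with a common support. We restrict attention to that support. Schwarz's inequality gives $1\le(\int Mm)^2\le B\int m$. Hence the density $h=m/\int m$ satisfies
$$h\le Bm. \tag{3.1}$$

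## § 4. Bounds for learning without a teacher

We shall represent the patterns as degraded versions of slightly better observations, some of which are erased. A small error then forces the two halves of a random division of these observations to have little dependence, although each half predicts $q$ well. By Lemma 2, this is possible only when $H_n$ is small.

Call densities $\varphi_i^{(t)}$ *admissible* if, at each instant, they have a common support, satisfy (F1), and satisfy $\int(\max_i\varphi_i)^2/\min_i\varphi_i\le16B$. Under (F1) and (F2), the $f_i$ are admissible. Put $A=16sB$.

**LEMMA 4.** *Let the $\varphi_i$ be admissible and let $S\subset\{1,\dots,n\}$ be fixed. Suppose that $q_t,u_t\in\Delta$ are $\mathcal F_{t-1}$-measurable, and that $y_t$ is adapted with conditional density $\varphi_{q_t}$. Put*
$$\Lambda=\sum_{t\in S}\log\frac{\varphi_{q_t}(y_t)}{\varphi_{u_t}(y_t)},\qquad L=\sum_{t\in S}|q_t-u_t|^2.$$
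*Then $Ee^{\Lambda-AL}\le1$ and $Ee^{\lambda^2L/8-\Lambda/2}\le1$.*

PROOF. For $q,u\in\Delta$,
$$\int\frac{\varphi_q^2}{\varphi_u}=1+\int\frac{\varphi_{q-u}^2}{\varphi_u}\le1+A|q-u|^2,$$
$$\int\sqrt{\varphi_q\varphi_u}\le1-\frac18\Big(\int|\varphi_{q-u}|\Big)^2\le1-\frac{\lambda^2}{8}|q-u|^2.$$
Use $1+z\le e^z$ and condition successively. ∎

Let $k$ be the least positive integer for which $\varepsilon=1-2^{-1/k}\le1/(4B^2)$.

**LEMMA 5.** *Assume* (F1) *and* (F2). *There are admissible densities $\varphi_i$ and Markov kernels $K$, one for each instant, with the following properties.*

(a) *Let $o$ be an erasure symbol $*$ with probability $\varepsilon$, and otherwise have density $\varphi_i$. If $x$ is drawn from $K(o,\cdot)$, then $x$ has density $f_i$.*

(b) *If $\gamma>0$, there is $r=r(B,\gamma)>0$ such that, for independent pairs $(o_t,x_t)_{t\le n}$ as in* (a), *with any fixed categories,*
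$$E\big[(E[F(x)\mid o])^{-r}\big]\cdot E[F(x)^r]\le1 \tag{4.1}$$
*for every measurable $F$ bounded between two positive numbers.*

PROOF. Put $\rho=1+\varepsilon M^\gamma$ and $b_i=\int M^\gamma f_i\le B$. Define
$$(1-\varepsilon)\varphi_i=\rho f_i-\varepsilon(1+b_i)h.$$
Then $\int\varphi_i=1$. By (3.1), the subtracted term is at most $m/2$, so
$$\rho m/2\le(1-\varepsilon)\varphi_i\le\rho Mm. \tag{4.2}$$
Consequently $\int(\max\varphi_i)^2/\min\varphi_i\le8\int\rho M^2m\le16B$.

Put $\kappa=1/\rho$, $\kappa(*)=0$, and $w=\kappa m/\int\kappa m\ge\kappa m$. The kernel keeps $o$ with probability $\kappa(o)$, and otherwise replaces it by a draw from $w$. The resulting density is $f_i$ plus a multiple of $w$. That multiple is zero because the total mass is one. This proves (a). A kernel contracts total variation, so the $\varphi_i$ inherit (F1).

We prove (b) first for $n=1$. Since $\gamma>0$, we can choose $N=N(B,\gamma)\ge2$ such that, for all $M\ge1$,
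$$\rho^{N-1}(\sqrt\rho-1)\ge1,\qquad \rho^{N/2-1}\ge4M/\varepsilon. \tag{4.3}$$
Let $r=1/(4N)$. At a given point of the pattern space, consider
$$\zeta(z)=(1+\kappa(z-1))^{-r}-1+\kappa(z^r-1),\qquad z>0.$$
Its derivative has the sign of $\chi(\log z)$, where
$$\chi(a)=(1+r)\log(1+\kappa(e^a-1))-(1-r)a.$$
The function $\chi$ is convex and $\chi(0)=0$. By (4.3), $1+\rho^{N-1}\le\rho^{N-1/2}$, so $\chi(N\log\rho)\le0$. Thus $\zeta$ increases on $(0,1]$ and decreases on $[1,\rho^N]$. Since $\zeta(1)=0$, it is nonpositive on both intervals.

For $z>\rho^N\ge4$,
$$\zeta(z)\le2r\kappa(\sqrt z-1)\le4r\kappa\rho^{-N/2}(\sqrt z-1)^2.$$
Together with (4.2) and (4.3), these bounds give
$$(1-\varepsilon)\varphi_i\,\zeta(z)\le\varepsilon r\,w\,(\sqrt z-1)^2\qquad(z>0). \tag{4.4}$$

By homogeneity, assume $\int Fw=1$. Then $E[F(x)\mid o]=1+\kappa(o)(F(o)-1)$, and
$$\int(F^r-1)w\le2r\int(\sqrt F-1)w=-r\int(\sqrt F-1)^2w.$$
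The sum of the two factors in (4.1) equals
$$2+\int(1-\varepsilon)\varphi_i\,\zeta(F)+(1-E\kappa(o))\int(F^r-1)w.$$
This is at most $2$, by (4.4) and $1-E\kappa(o)\ge\varepsilon$. Their product is therefore at most one.

Finally, write $\|F\|_a=(EF^a)^{1/a}$. By the reverse Hölder inequality, (4.1) implies
$$E[G(o)F(x)]\ge\|G\|_{r/(1+r)}\|F\|_r$$
for positive $G$. Taking $G=(E[F\mid o])^{-1-r}$ recovers (4.1). This two-function inequality extends to independent pairs by applying it to one pair at a time. ∎

Given the categories, let $y_t$ be independent with the densities $\varphi_{\theta_t}$ of Lemma 5. For $S\subset[n]=\{1,\dots,n\}$, let $p_S$ be the marginal density of $y_S=(y_t)_{t\in S}$. Define
$$\Psi(S)=\sum_{t\in S}\log\varphi_{q_t}(y_t)-\log p_S(y_S),\qquad u_t^S=E[q_t\mid y_j:\ j\in S,\ j<t].$$
Here $u^S_t$ is defined for all $t\le n$, and $p_S(y_S)=\prod_{t\in S}\varphi_{u_t^S}(y_t)$. By admissibility, $\Psi(S)$ is integrable.

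Let $T$ be a random subset of $[n]$, independent of $(\theta,y)$, that contains each instant independently with probability $1-\varepsilon$.

**LEMMA 6.** *There are random sets $T_1,\dots,T_{2k}$, each distributed as $T$, such that $(T_1,\dots,T_{2k})$ is independent of $(\theta,y)$ and*
$$H_n\preceq C\sum_{j=1}^{2k}\Psi(T_j).$$

PROOF. For fixed $S$, Lemma 4 gives
$$0\le\sum_{t\in S}|q_t-u_t^S|^2\preceq C\Psi(S). \tag{4.5}$$
For fixed $S,S'$, we also have
$$\Psi(S\cap S')\preceq\Psi(S)+\Psi(S'). \tag{4.6}$$
To see this, note that $\pi=p_Sp_{S'}/p_{S\cap S'}$ is a probability density in $y_{S\cup S'}$, and
$$e^{\Psi(S\cap S')-\Psi(S)-\Psi(S')}=\pi(y_{S\cup S'})\Big/\prod_{t\in S\cup S'}\varphi_{q_t}(y_t).$$
Factor $\pi$ into conditional densities in the order of time. Each resulting ratio has conditional mean one given $(\theta_j,y_j)_{j<t}$. This proves (4.6).

Now let $S$ be uniformly distributed over the subsets of $[n]$, independently of $(\theta,y)$. The vector $u^S_t$ depends on $S$ only through $S\cap[t-1]$. Apply Lemma 1 to $\ell_t=1_{\{t\in S\}}|q_t-u_t^S|^2$, revealing $\theta_t,y_t,1_{\{t\in S\}}$ at time $t$. With (4.5), this gives
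$$\|q-u^S\|^2\preceq C\Psi(S),\qquad \|q-u^{S^c}\|^2\preceq C\Psi(S^c). \tag{4.7}$$

Given $S$, let $\Pi$ be the law of $u^{S^c}$. Apply parts (b), (a) and (c) of Lemma 2, with $Y=y_S$ and $Y'=y_{S^c}$:
$$\begin{aligned}H_n&\preceq4H_\Pi(q)\le8\|q-u^S\|^2+8H_\Pi(u^S)\\&\preceq8\|q-u^S\|^2+8\|u^S-u^{S^c}\|^2+8\{\Psi(S)+\Psi(S^c)-\Psi([n])\}.\end{aligned}$$
The constants do not depend on $S$, so these relations hold unconditionally. The triangle inequality, (4.7), and the relations $0\preceq\Psi(\cdot)$ from (4.5) yield
$$H_n\preceq C\{\Psi(S)+\Psi(S^c)\}.$$

Since $(1-\varepsilon)^k=1/2$, the intersection of $k$ independent copies of $T$ is uniformly distributed. We may therefore realize $S=T_1\cap\dots\cap T_k$ and $S^c=T_{k+1}\cap\dots\cap T_{2k}$, the two groups being dependent on each other. Repeated use of (4.6) completes the proof. ∎

**THEOREM 4.1.** *Assume* (F1) *and* (F2). *For every law of the categories, every procedure $g$ and every $n$,*
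$$EL_n(g)\ge c\,EH_n. \tag{4.8}$$
*If $\gamma>0$, then moreover*
$$E\exp\{cH_n-L_n(g)\}\le1. \tag{4.9}$$
*In that case $P[L_n(g)\le cH_n-z]\le e^{-z}$ for all $z>0$.*

PROOF. We first reduce to predictors. Put $g'_t=\int g_t(x_1,\dots,x_{t-1},z)h(z)\,dz$. By (3.1) and Jensen's inequality,
$$E[\,|g_t-q_t|^2\mid(\theta_j,x_j)_{j<t}]\ge B^{-1}|g'_t-q_t|^2.$$
Lemma 1 gives $L_n(g')\preceq2BL_n(g)$. We may thus suppose that $g$ is a predictor. Write $L=L_n(g)$.

Set $o_t=y_t$ for $t\in T$ and $o_t=*$ otherwise. Generate $x_t$ from $K(o_t,\cdot)$ by independent randomization. By Lemma 5(a), $(\theta,x)$ has the law described in Section 3. Put
$$\Lambda=\sum_{t\in T}\log\frac{\varphi_{q_t}(y_t)}{\varphi_{g_t}(y_t)}.$$
Lemma 4, applied given $T$, shows that $Ee^{\Lambda-AL}\le1$. Given $T$ and $(o_j,x_j)_{j<t}$, the density of $y_t$ is $\varphi_{u_t^T}$. Therefore
$$Ee^{\Psi(T)-\Lambda}=E\prod_{t\in T}\frac{\varphi_{g_t}(y_t)}{\varphi_{u_t^T}(y_t)}=1.$$
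Schwarz's inequality gives
$$Ee^{(\Psi(T)-AL)/2}\le1. \tag{4.10}$$
Hence $E\Psi(T)\le A\,EL$, and (4.8) follows from Lemma 6.

Now suppose that $\gamma>0$. Put
$$F=e^{-AL/2},\qquad G=E[F\mid\theta,o],\qquad Z=-r^{-1}\log E[F^r\mid\theta].$$
Since $\Psi(T)$ is a function of $(\theta,o)$, inequality (4.10) gives $\Psi(T)\preceq-2\log G$. Lemma 5(b), applied given $\theta$, gives $-\log G\preceq Z$. Thus $\Psi(T)\preceq2Z$.

The variable $Z$ depends only on the categories. Consequently $\Psi(T_j)\preceq2Z$ for every $j$, with the same $Z$, and Lemma 6 gives $H_n\preceq CZ$. Finally, $E[e^{rZ}F^r]=1$, so $Z\preceq AL/2$. Hence $H_n\preceq CL$, which proves (4.9). ∎

**THEOREM 4.2.** *Assume* (F1) *and* (F2). *The predictor*
$$g_t^*=\frac{\int u_t\prod_{j<t}f_{u_j}(x_j)\,Q(du)}{\int\prod_{j<t}f_{u_j}(x_j)\,Q(du)}$$
*satisfies $E\exp\{cL_n(g^*)-H_n\}\le1$ for every $n$.*

PROOF. Put $\Lambda(u)=\sum_{t\le n}\log(f_{q_t}/f_{u_t})(x_t)$. Telescoping gives $e^{-\Lambda(g^*)}=\int e^{-\Lambda(u)}Q(du)$. By the inequalities of Jensen and Schwarz,
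$$e^{-AH_n}\le\Big(\int e^{-A\|q-u\|^2/2}Q(du)\Big)^2\le e^{-\Lambda(g^*)}\int e^{\Lambda(u)-A\|q-u\|^2}Q(du).$$
The last integral has mean at most one by Lemma 4. Thus $\Lambda(g^*)\preceq AH_n$. The other inequality of Lemma 4 gives $L_n(g^*)\preceq C\Lambda(g^*)$. ∎

## § 5. When learning without a teacher is possible

Throughout this section, (F1) and (F2) hold with $\gamma>0$.

**THEOREM 5.1.**

(a) *Let $a_n>0$ be nondecreasing. For every procedure, up to a null set,*
$$\{L_n(g)=O(a_n)\}\subset\{H_n=O(a_n)\}.$$
*The two events coincide almost surely for $g=g^*$.*

(b) *Some procedure has $\sum_t|g_t-q_t|^2<\infty$ almost surely if and only if there are fixed sequences $u^{(1)},u^{(2)},\dots$ such that, almost surely, $\sum_t|q_t-u_t^{(j)}|^2<\infty$ for some $j$.*

PROOF. Part (a) follows from Lemma 3 and Theorems 4.1 and 4.2.

For (b), call two paths equivalent if their difference is square summable. The classes are disjoint Borel sets, so at most countably many have positive $Q$-measure. By bounded convergence, $\lim e^{-H_n}>0$ exactly when the class of $q$ has positive measure. Apply (a) with $a_n=1$. ∎

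Next, let $(\theta_t)_{t\in\mathbb Z}$ be stationary and ergodic. Write $\mathcal T=\bigcap_n\sigma(\theta_j:j\le-n)$ for its remote past, and put $\bar q_t(i)=P(\theta_t=i\mid\theta_j,\ j<t)$. We use four classical facts.

- **(E1)** The shifts of a finite-valued function of the process have entropy rate zero exactly when that function is $\mathcal T$-measurable, up to null sets [15].
- **(E2)** For a finite-valued stationary ergodic process of entropy rate $h_0$, the probability of the realized word of length $n$ is $e^{-nh_0+o(n)}$ almost surely [6].
- **(E3)** We have $E|q_t-\bar q_t|^2\to0$, and $\|q-\bar q\|^2/n\to0$ almost surely. These follow from martingale convergence and the generalized ergodic theorem of [6].
- **(E4)** For each finite alphabet there are probability vectors $P_n(z_{-n},\dots,z_{-1})$ that converge almost surely to $P(z_0=\cdot\mid z_j,\ j<0)$ for every stationary ergodic process $z$ [14].

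Since $\mathcal T$ is shift invariant, the categories are conditionally independent given $\mathcal T$ exactly when $\bar q_0$ is $\mathcal T$-measurable. The positive half of the next theorem is in the spirit of Furstenberg's filtering by disjointness [7].

**THEOREM 5.2.** *Suppose that the densities do not depend on time and that the categories are stationary and ergodic.*

(a) *There is a predictor, depending only on the densities, for which $E|g_n-q_n|^2\to0$ whenever the categories are conditionally independent given $\mathcal T$.*

(b) *For every other such law there is $b>0$ such that each procedure satisfies $\liminf L_n(g)/n\ge b$ almost surely.*

PROOF. (a) Let $v_t$ be a finite quantization of $\bar q_t$ with error at most $\delta$, and let $\Pi$ be the law of $v=(v_1,\dots,v_n)$. Then
$$H_\Pi(q)\le-\log\Pi\{v\}+\|q-v\|^2.$$
By (E1), (E3) and Lemma 2(b), $\limsup EH_n/n\le8\delta^2$. Hence $EH_n=o(n)$.

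The vectors $(\int_\Gamma f_i)_{i\le s}$ span $\mathbb R^s$ as $\Gamma$ varies. We can therefore choose a finite partition of the pattern space whose matrix $W$ of cell probabilities has rank $s$. Let $z_t$ be the cell containing $x_t$. These discrete patterns satisfy (F1) and (F2), with other constants. Theorem 4.2 gives a predictor $g^*$ based on them with $EL_n(g^*)=o(n)$.

Extend $z$ to a two-sided process. It is stationary and ergodic, being the output of a memoryless channel with such an input. The quantity
$$E\big|\bar q_t-E[\bar q_t\mid z_j,\ j<t]\big|^2$$
does not depend on $t$. It is at most $E|\bar q_t-g_t^*|^2$, whose Cesàro means tend to zero, so it vanishes. It follows that
$$P(z_t=\cdot\mid z_j,\ j<t)=\bar q_tW.$$
By (E4) and stationarity, $P_{n-1}(z_1,\dots,z_{n-1})-\bar q_nW\to0$ in mean square. Multiply by a right inverse of $W$, project onto $\Delta$, and use (E3).

(b) There are $i$ and $a$, with $P(\bar q_0(i)=a)=0$, such that $\xi_t=1\{\bar q_t(i)>a\}$ is not $\mathcal T$-measurable. By (E1), $\xi$ has entropy rate $h_0>0$.

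Choose $\eta\in(0,1/2)$ with binary entropy less than $h_0/4$. Then choose $\tau>0$ with $P(|\bar q_0(i)-a|\le\tau)<\eta/2$, and put $\delta=\eta\tau^2/8$. Let $G_n$ be the event on which:

- the realized word $\xi_1\dots\xi_n$ has probability at most $e^{-3nh_0/4}$;
- at most $\eta n/2$ instants $t\le n$ satisfy $|\bar q_t(i)-a|\le\tau$;
- $\|q-\bar q\|^2\le\delta n$.

By (E2), the ergodic theorem and (E3), almost surely $G_n$ holds for all large $n$.

Fix a path $u$. On $G_n\cap\{\|q-u\|^2\le\delta n\}$, at most $4\delta n/\tau^2=\eta n/2$ instants satisfy $|\bar q_t-u_t|>\tau$. Thus $\xi_t$ differs from $1\{u_t(i)>a\}$ in at most $\eta n$ places. There are at most $e^{nh_0/4}$ such words, so this event has probability at most $e^{-nh_0/2}$. Integrating over $u$ gives
$$E[1_{G_n}e^{-H_n}]\le e^{-nh_0/2}+e^{-\delta n}.$$
The Borel–Cantelli lemma yields $\liminf H_n/n\ge\min(h_0/2,\delta)$ almost surely. Now apply Theorem 4.1 and Lemma 3. ∎

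When $\mathcal T$ is trivial, case (b) contains every law except the independent ones. This applies to strongly mixing sources in the sense of Rosenblatt, and in particular to irreducible aperiodic Markov chains.

**EXAMPLE.** Let $s=2$ and $0<\omega<3/2$. Define $\beta$ by $\beta/(\beta+1)=2\omega/3$, and divide time into blocks of lengths $2l_j$, where $l_j=\lceil j^\beta\rceil$. At position $i=0,\dots,2l_j-1$ of block $j$, give category 1 the probability
$$\frac12+\sigma_j\frac{\min(i,2l_j-i)}{4l_j^{3/2}},$$
where $\sigma_j=\pm1$ records the category at position $0$.

Then $q_t\to(1/2,1/2)$ and $|q_{t+1}-q_t|=O(t^{-\omega})$, uniformly over histories. The signs are independent and fair. In each block, the squared distance between the two possible paths lies in $[1/3,1/2]$. Hence $H_n$ has the order of the number of blocks, namely $n^{1-2\omega/3}$. By Theorem 4.1 and Lemma 3, every procedure satisfies
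$$\liminf n^{2\omega/3-1}L_n(g)>0\quad\text{almost surely}.$$
For $3/4<\omega<3/2$, this matches the mean square rate $n^{-2\omega/3}$ given by the best gain in Theorem 5.2 of [1].

We turn to misclassification. Let $s=2$, let the densities be fixed, and identify $q_t$ with $q_t(1)$. The Bayes error is $R(q)=\int\min\{qf_1,(1-q)f_2\}$. A classifier without a teacher uses the earlier patterns to choose the region $\Gamma_t$ assigned to category 1. Its cumulative excess probability of error is
$$D_n=\sum_{t\le n}\{e_t(q_t)-R(q_t)\},\qquad e_t(q)=q\int_{\Gamma_t^c}f_1+(1-q)\int_{\Gamma_t}f_2.$$

**THEOREM 5.3.** *Suppose that all $q_t$ lie in a closed interval $J\subset(0,1)$, near which $R$ is twice continuously differentiable with $R''<0$. Then every classifier determines a predictor with $D_n\ge cL_n(g)$. Conversely, every predictor determines a classifier with $D_n\le CL_n(g)$. Here the constants depend on $R$ and $J$.*

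PROOF. The function $e_t-R$ is nonnegative and uniformly strongly convex on $J$. Its minimizer $g_t$ on $J$ therefore satisfies $e_t(q)-R(q)\ge c(q-g_t)^2$ there.

Conversely, project $g_t$ onto $J$ and use the Bayes region for that value. Then $e_t$ is tangent to $R$ at the projected point, and Taylor's formula gives the upper bound. ∎

Under these hypotheses, the preceding bounds and criteria therefore hold for $D_n$ as well. The condition on $R$ is satisfied by two normal densities with a common covariance and Mahalanobis distance $d>0$. Indeed, with $\ell=\log((1-q)/q)$,
$$R'(q)=\Phi(\ell/d-d/2)-\Phi(-\ell/d-d/2),$$
which has a negative derivative in $q$.

## § 6. Necessity of the conditions on the densities

**THEOREM 6.1.** *For densities that do not depend on time, the following are equivalent.*

(i) *Conditions* (F1) *and* (F2) *hold with $\gamma=0$.*

(ii) *There is a constant $C$ such that $C^{-1}EH_n\le\inf_gEL_n(g)\le C\,EH_n$ for every law of the categories and every $n$.*

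PROOF. Theorems 4.1 and 4.2 show that (i) implies (ii).

Suppose that (F2) fails. After relabelling, $\int f_1^2/f_2=\infty$, where a positive number divided by zero is infinite. Put
$$d_\delta=\int\Big(\sqrt{(1-\delta)f_2+\delta f_1}-\sqrt{f_2}\Big)^2.$$
Fatou's lemma gives $d_\delta/\delta^2\to\infty$ as $\delta\to0$. Thus $l=\lceil1/(\delta\sqrt{d_\delta})\rceil$ satisfies $l\delta^2\to0$ and $ld_\delta\to\infty$.

Use only categories 1 and 2, and let $\theta_1$ be fair. Given $\theta_1$, draw the next $l$ categories independently. Category 1 has probability $\delta$ if $\theta_1=1$ and probability zero otherwise. Finally, set $\theta_{l+2}=\theta_1$. The last instant alone ensures that
$$H_{l+2}\ge-\log\{(1+e^{-2})/2\}>0.$$

Consider the procedure that takes $g_1=q_1$, puts all mass on category 2 at the next $l$ instants, and then decides $\theta_1$ by a likelihood ratio test. The error probability of this test is at most the Hellinger affinity $(1-d_\delta/2)^l$. Hence
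$$EL_{l+2}\le2l\delta^2+2(1-d_\delta/2)^l\longrightarrow0,$$
and the lower bound in (ii) fails.

Suppose instead that (F2) holds and (F1) fails. There are distinct $a,a'\in\Delta$ with $f_a=f_{a'}$. Let a fair first category in $\{1,2\}$ decide whether all later $q_t$ equal $a$ or $a'$. Then $H_n\le\log2$. The later patterns are independent of $(\theta_1,x_1)$, and $x_1$ does not determine $\theta_1$ because the densities have a common support. The least mean cumulative error therefore grows linearly, and the upper bound in (ii) fails. ∎

This settles the condition on fixed densities for the mean error. We have proved the exponential inequality (4.9) only for $\gamma>0$, and we do not know whether it holds at $\gamma=0$.
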